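# Short Hardness Proofs for the 0-1 Adversarial Knapsack Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 0-1 adversarial knapsack game, a leader spreads a weight budget over a set of items, and a follower then packs the most valuable knapsack. Thakoor, Kannan and Prasanna proved that computing the value of this game is NP-hard. We give a three-sentence proof, valid for integer or real weights. It shortens the known Partition argument by removing the computation of the game's exact value, but it is not a different reduction.

For the leader's decision problem, the Partition argument gives coNP-hardness. For integer weights, we prove NP-hardness of that problem under many-one reductions, by a parity argument from Max-Cut. This second proof is longer, but we know of no earlier proof of its conclusion. It also shows that finding optimal integer weights is strongly NP-hard.

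## 1 Introduction

Thakoor, Kannan and Prasanna [9] model sequential competition for resources as a knapsack game. The first player decides how expensive each item is to win, and the second decides which items to take. Their Theorem 1 states that the all-or-nothing version is NP-hard.

This statement has two readings. The first, which their proof establishes, is that computing the value of the game is NP-hard. The second concerns the decision problem that they place in $\Sigma_2^P$ just before the theorem: can the leader, using integer weights, keep the follower below a given payoff? Their reduction sends solvable Partition instances to games in which the leader *fails*, so for this problem it proves coNP-hardness. We prove the theorem under both readings.

We make two contributions.

1. **The value (Theorem 1).** The proofs in [9] and [1] take a most balanced partition and show that the game's value equals that of its smaller side. We use neither an optimal partition nor a formula for the value. The gain is modest, since the instance and the two underlying observations are theirs. We have not found a proof of this reading that rests on a simpler idea.

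2. **The decision problem (Theorem 2).** For integer weights, we give a many-one reduction from Max-Cut with one gadget per edge. We do not claim that it is simpler than the Partition argument. However, unless NP = coNP, no reduction that also works for real weights can prove this reading (Proposition 1).

## 2 Related work

The closest earlier work, besides [9], comes from fair division. With real weights, the value of the game is the *AnyPrice share* of Babaioff, Ezra and Feige [1], with the ratio of the budgets as the entitlement. They prove that it is NP-hard to compute by identifying it, at entitlement $1/2$, with the maximin share (their Proposition 3.6). Both steps in our proof of Theorem 1 are special cases of inequalities in their Proposition 3.7. They also give a pseudo-polynomial algorithm. Earlier, Elkind et al. [4] proved hardness results for the closely related least core of weighted voting games.

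Behnezhad et al. [2] give an approximation scheme for pure maximin strategies in discrete Colonel Blotto games. Caprara et al. [3] prove $\Sigma_2^P$-completeness for three other bilevel knapsack problems, in which the leader does not set the item weights.

Our second reduction borrows three standard devices: encoding incidences as digits [7], adding a large offset to fix the size of a subset [5], and choosing a Sidon-type sequence greedily [8].

## 3 Adversarial Knapsack

A game consists of items $N=\{1,\dots,n\}$ with positive integer values $v_i$, a leader budget $W^{\rm l}$ and a follower capacity $W^{\rm f}$. The last two are nonnegative integers, and all numbers are written in binary. We write $v(S)=\sum_{i\in S}v_i$, and likewise $w(S)$.

The leader chooses weights $w\ge 0$ with $w(N)\le W^{\rm l}$. These are integers in the discrete setting and reals in the continuous setting. A set $S$ is *affordable* if $w(S)\le W^{\rm f}$. The follower's payoff and the value of the game are

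$$U(w)=\max\{v(S): w(S)\le W^{\rm f}\},\qquad \mathrm{OPT}=\min_w U(w).$$

The *leader's decision problem* asks, for a game and an integer $t$, whether $\mathrm{OPT}<t$. Equivalently, it asks whether the leader can make every set of value at least $t$ unaffordable.

Our hardness proofs use only the NP-completeness of the following problems.

- **Partition** [7]. Given positive integers with sum $2B$, does some subset of them sum to $B$?
- **Simple Max-Cut** [6]. Given a simple graph and an integer $k\ge0$, can the vertices be 2-colored with at most $k$ monochromatic edges?

## 4 Computational complexity

### 4.1 The value of the game

**Theorem 1.** *Computing $\mathrm{OPT}$ is NP-hard, for integer weights and for real weights.*

*Proof.* Given a Partition instance with sum $2B$, take its numbers as the item values and set $W^{\rm l}=2B$ and $W^{\rm f}=B$.

If $v(S)=B$ for some $S$, then under any weights the lighter of $S$ and $N\setminus S$ is affordable and worth $B$, so $\mathrm{OPT}\ge B$.

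If $\mathrm{OPT}\ge B$, then a best response $S$ to the weights $w=v$ satisfies $B\le v(S)=w(S)\le B$, so $S$ solves the Partition instance. ∎

With $t=B$, this shows that the leader's decision problem is coNP-hard. We next explain why NP-hardness of that problem needs a different argument. The proposition is not used in any later proof.

**Proposition 1.** *With real weights, the leader's decision problem is in coNP. Hence it is not NP-hard under many-one reductions unless NP = coNP.*

*Proof.* Let $\Delta\subseteq\mathbb R^n$ be the set of leader strategies. We have $\mathrm{OPT}\ge t$ exactly when no point of $\Delta$ lies in all of the convex sets

$$\{w\in\Delta: w(S)>W^{\rm f}\},\qquad v(S)\ge t.$$

By Helly's theorem, a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ members with empty intersection. The corresponding list $\mathcal S$ of item sets certifies a no-instance. To check it, verify that $v(S)\ge t$ for each $S\in\mathcal S$, and verify by linear programming that $\max_{w\in\Delta}\min_{S\in\mathcal S}w(S)\le W^{\rm f}$. ∎

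### 4.2 Discrete resources

Integrality enters through one fact: an odd number cannot be split into two equal integers. We use it to charge the leader one extra unit for each monochromatic edge of a graph.

**Theorem 2.** *With integer weights, the leader's decision problem is NP-hard under polynomial-time many-one reductions.*

*Proof.* Take a Max-Cut instance with vertices $1,\dots,r$, none of them isolated, with $m\ge1$ edges and bound $k$. Give vertex $i$ the label $a_i=9^i$. For integers $d_i$,

$$\sum_i d_ia_i=0\quad\text{and}\quad\sum_i|d_i|\le 8\quad\Longrightarrow\quad\text{all } d_i=0, \tag{1}$$

because the first nonzero $d_i$ would have to be divisible by 9.

Let $A=\max_i a_i$. For each edge $ij$, create a *block* of eight items:

- two *$i$-items*, each of value $11A+2a_i$;
- two *$j$-items*, each of value $11A+2a_j$;
- four *$ij$-items* (the edge items), each of value $11A-a_i-a_j$.

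Set

$$t=44A,\qquad G=3t+3,\qquad W^{\rm f}=G-1,\qquad W^{\rm l}=2mG+k.$$

Then $G$ is odd, each block has value $2t$, and a set is unaffordable exactly when it weighs at least $G$.

*Sets of value $t$.* For an edge $ij$, call a set a *quartet* if it consists of one $i$-item, one $j$-item and two $ij$-items. The $i$-item and the $j$-item may come from any blocks. Every quartet has value $t$.

Conversely, suppose $v(S)=t$. All values lie in $[9A,13A]$, so $|S|=4$. Let $x_i$ count the $i$-items in $S$, and let $y_i$ count the edge items in $S$ whose edge contains $i$. Then $\sum_i(2x_i-y_i)a_i=0$, so (1) gives $y_i=2x_i$ for every $i$. Summing over $i$ shows that exactly two of the four items are edge items. Every $y_i$ is even, so these two belong to the same edge $ij$, and $x_i=x_j=1$. Thus $S$ is a quartet.

*From weights to a coloring.* Suppose $U(w)<t$. Let $\mu_i$ be the least weight of any $i$-item, and color vertex $i$ by the parity of $\mu_i$.

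For an edge $ij$, let $p\le q$ be the weights of the two lightest $ij$-items. Quartets are unaffordable, so $\mu_i+\mu_j+p+q\ge G$. The block of $ij$ therefore weighs at least

$$2\mu_i+2\mu_j+p+3q\;=\;2(\mu_i+\mu_j+p+q)+(q-p)\;\ge\;2G.$$

If it weighs exactly $2G$, then $p=q$ and $\mu_i+\mu_j+2p=G$. Since $G$ is odd, $i$ and $j$ then have different colors. So every block weighs at least $2G$, and the block of a monochromatic edge weighs at least $2G+1$. The budget $2mG+k$ allows at most $k$ monochromatic edges.

*From a coloring to weights.* Suppose the colors $c_i\in\{0,1\}$ leave at most $k$ edges monochromatic. Give each item a weight of three times its value, plus a nonnegative surcharge. The surcharge is $c_i$ for every $i$-item, and is given by the following table for the $ij$-items.

| $c_i+c_j$ | Surcharges on the four $ij$-items | Least surcharge on a quartet of $ij$ | Total surcharge on the block |
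|:-:|:-:|:-:|:-:|
| 0 | 1, 2, 2, 2 | 3 | 7 |
| 1 | 1, 1, 1, 1 | 3 | 6 |
| 2 | 0, 1, 1, 1 | 3 | 7 |

A block weighs $6t+7=2G+1$ if its edge is monochromatic, and $2G$ otherwise. Hence the weights are within the leader's budget.

A set of value greater than $t$ weighs at least $3(t+1)=G$. A set of value exactly $t$ is a quartet, so it weighs at least $3t+3=G$. Therefore $U(w)<t$. ∎

On the Partition instances, the weights $w=v$ are always optimal [9], so those instances say nothing about the difficulty of finding a strategy. The Max-Cut instances do.

**Corollary 1.** *With integer weights, the following are NP-hard even when all numbers are written in unary: the leader's decision problem, computing $\mathrm{OPT}$, and finding optimal weights.*

*Proof.* The proof of Theorem 2 works for any positive integer labels satisfying (1). Choose them in order, letting $a_i$ be the least positive integer such that

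$$d\,a_i\ne\sum_{j<i}d_ja_j\qquad\text{for all integers with } 1\le d\le 8,\ \ \sum_{j<i}|d_j|\le7.$$

The right side is a sum of seven terms from $\{0,\pm a_1,\dots,\pm a_{i-1}\}$, so at most $8(2r)^7$ candidates are excluded. The labels are therefore polynomially bounded and computable in polynomial time, and so are all numbers in the game. They satisfy (1), since the last nonzero term of a forbidden relation would contradict the choice of its label. This proves the first two claims.

For the third, take optimal weights and color each vertex $i$ by the parity of $\mu_i$. On a yes-instance of Max-Cut we have $U(w)=\mathrm{OPT}<t$, so this coloring has at most $k$ monochromatic edges. On a no-instance, every coloring has more. Counting the monochromatic edges therefore decides Max-Cut. ∎

## 5 Conclusions

Hardness of the game's value follows from Partition in three sentences, by a shortened form of the known argument. Many-one NP-hardness of the leader's decision problem must use integrality unless NP = coNP, and one parity gadget suffices. The same gadget separates the two settings: the value can be computed in pseudo-polynomial time for real weights [1], but is strongly NP-hard to compute for integer weights. We do not settle whether the integer decision problem is $\Sigma_2^P$-complete.
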